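# OPTIMAL DESIGNS FOR TOTAL EFFECTS WITHOUT NEIGHBOR BALANCE

Claude

*Autonomous unpublished manuscript*

Circular neighbor-balanced designs are universally optimal for total effects among designs with no self neighbor, but they need at least $t-1$ replications of each of the $t$ treatments. We show that the same information per plot can be obtained with replication of order $\sqrt t$ for infinitely many $t$, and that this order is best possible. For neighbor effects of any range, we characterize the designs which attain this information and give a sharp condition on the class of competitors. Then, for each block length and all large $t$, we determine the numbers of blocks for which such designs exist. The method also gives small designs which are universally optimal when self neighbors are allowed.

**1. Introduction.** When a treatment acts on neighboring plots as well as on its own, its performance in a whole field is measured by the sum of its direct and neighbor effects. Bailey and Druilhet (2004, Theorems 6 and 7) proved that circular neighbor-balanced designs are universally optimal for these *total effects*. Their competitors have no self neighbor at distance 1 in the one-sided model, and none at distance 1 or 2 in the two-sided model. Ai, Ge and Chan (2007) extended the result to more distant neighbors, with binary competitors, and Ai, Yu and He (2009) considered correlated errors. All these results assume neighbor balance, which forces the replication to be a multiple of $t-1$.

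A second line of work allows all designs to compete: see Druilhet and Tinsson (2012), Kong, Yuan and Zheng (2021) and Kong, Zhang and Zheng (2022). The last paper characterizes optimal continuous designs by linear equations in the manner of Kushner (1997). Exact designs are then obtained by integer programming, or from orthogonal arrays with a multiple of $t(t-1)$ blocks. For direct effects, Filipiak and Markiewicz (2012) and Bailey, Cameron, Filipiak, Kunert and Markiewicz (2017) reduced the number of blocks by weakening neighbor balance. We know of no earlier determination of how small an exact design can be while attaining the information bound for total effects.

The present paper rests on a cancellation. For total effects, the number of times that two treatments are neighbors and the number of blocks which contain both enter the information matrix with opposite signs. So neither number needs to be constant: an excess of one can compensate for an excess of the other. Most pairs of treatments need never be neighbors at all.

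In Section 4 we replace neighbor balance by a necessary and sufficient condition, and find the distances at which self neighbors must be excluded. Section 5 contains the main results. Theorem 7 reduces the replication from $t-1$ to order $\sqrt t$, with a matching lower bound. Theorem 10 settles existence for fixed block length and large $t$. Theorem 12 does the same, in the one-sided model with blocks of length $2n^2$, for optimality among all designs. The constants in these theorems are large and we have not tried to reduce them, but examples show that savings occur at moderate sizes. We do not determine the best design at sizes where the bound cannot be attained.

**2. The model and compensated designs.** Let $\Omega_{(t,b,k)}$ be the set of circular designs with $t$ treatments and $b$ blocks of length $k$. The treatment on plot $j$ of block $i$ is $d(i,j)$, where $j$ is read modulo $k$; in practice this is arranged by border plots. The *distance* between two plots of a block is measured the shorter way round the circle. A design is *binary* if no block repeats a treatment.

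The responses are uncorrelated, have equal variances, and satisfy

$$(\mathcal M)\qquad \mathbb E(Y_{i,j})=\beta_i+\sum_{h=-m_1}^{m_2}\tau^{(h)}_{d(i,j+h)} .$$

The vector of total effects is $\psi=\sum_h\tau^{(h)}$, and $C_d$ denotes its information matrix. Put $m=m_1+m_2+1$. The one-sided and two-sided models of Bailey and Druilhet (2004) have $m=2$ and $m=3$. Throughout, $2\le m<k\le t$, and

$$e=k-m,\qquad \sigma=me/k=m-m^2/k .$$

Let $A_h$ be the $(t,t)$ matrix whose $(a,c)$ entry counts the plots $(i,j)$ with $d(i,j)=a$ and $d(i,j+h)=c$. The subscript is read modulo $k$, and $A_{-h}=A_h'$. Put

$$W=A_1+\cdots+A_{m-1},\qquad \Lambda=A_0+\cdots+A_{k-1}.$$

Thus $W$ counts neighbors and $\Lambda$ is the concurrence matrix.

DEFINITION 1. The class $\mathcal D$ consists of the designs in $\Omega_{(t,b,k)}$ in which no treatment occurs on two plots of a block at distance less than $\sigma$.

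Since $\sigma<m$, this class contains every design with no self neighbor at distances $1,\dots,m-1$.

DEFINITION 2. A design is *compensated*, with *index* $\mu$, if:

(C1) any two plots of a block which have the same treatment are at distance exactly $\sigma$;

(C2) $A_h=A_{h-m}$ for $1\le h\le m-1$;

(C3) every off-diagonal entry of $m\Lambda-kW$ is equal to $\mu$.

Binary designs satisfy (C1). A balanced binary design which is neighbor-balanced at distances $1,\dots,m-1$ is compensated. Here are two compensated designs with only $(t-1)/2$ replications.

EXAMPLE. Take $m=2$, $t=37$ and $k=6$. Multiply the block $(1,11,10,36,26,27)$ by 1, 7 and 9, and take all translates modulo 37. The differences in the initial block at distances 1, 2 and 3 are $\pm\{1,10,26\}$, $\pm\{9,12,16\}$ and $\pm\{2,15,17\}$. So $A_1$ is symmetric, and $(\Lambda_{ac},W_{ac})$ is $(4,1)$ when $c-a$ is a nonzero square and $(1,0)$ when it is a nonsquare. The index is 2.

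EXAMPLE. Take $m=3$ and $t=k=11$, with blocks $(0,s,2s,\dots,10s)$ modulo 11 for the five nonzero squares $s$. Bailey et al. (2017) use this design for direct and carry-over effects. Because $-1$ and $2$ are nonsquares, $A_2=A_1'$ and every off-diagonal entry of $W$ is 1. The index is 4.

**3. Preliminary results.** We write $I$ and $J$ for the $(t,t)$ identity and all-ones matrices, $Q_t=I-t^{-1}J$, and $\mathrm{pr}_{(U)}$ for the projector onto the column span of $U$.

A cyclic shift of the responses in each block allows us to assume that $h$ runs over $0,\dots,m-1$ in $(\mathcal M)$. Let $T_h$ be the incidence matrix of $\tau^{(h)}$, so that $T_i'T_j=A_{j-i}$. Put $\bar T=m^{-1}\sum_hT_h$ and $U=(T_0-T_1|\cdots|T_{m-2}-T_{m-1})$. The following lemma extends inequalities (1) and (2) of Bailey and Druilhet (2004).

LEMMA 1. *For every design, $C_d$ has zero row sums and $C_d=H_d-\bar T'\mathrm{pr}_{(U)}\bar T$, where*

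$$H_d=m^{-2}\sum_{|h|<m}(m-|h|)A_h-k^{-1}\Lambda .$$

*Hence $\operatorname{tr}(C_d)\le\operatorname{tr}(H_d)$. Equality holds if and only if* (C2) *holds, and then*

$$mk\,C_d=k(A_0+W)-m\Lambda .\tag{1}$$

PROOF. We have $\sum T_h\tau^{(h)}=\bar T\psi+\sum T_h\eta_h$, where $\eta_h=\tau^{(h)}-\psi/m$. The $\eta_h$ are arbitrary subject to $\sum\eta_h=0$, so the last term ranges over the span of $U$. By circularity this span is orthogonal to blocks. Eliminating blocks from $\bar T$ gives $H_d$, and eliminating $U$ then gives $C_d$. The row sums vanish because the columns of $\bar T$ add up to a constant vector.

Equality of traces means that $U'\bar T=0$, that is, $mT_i'\bar T=A_{-i}+\cdots+A_{m-1-i}$ does not depend on $i$. Taking successive differences gives (C2). In that case $\bar T'\bar T=T_0'\bar T=(A_0+W)/m$. $\square$

PROPOSITION 2 [Kiefer (1975)]. *In a class of designs whose information matrices have zero row sums, a design whose information matrix is a multiple of $Q_t$ and has maximal trace is universally optimal.*

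We also need two combinatorial theorems.

PROPOSITION 3 [Wilson (1972)]. *Fix $s$ and $k$, and let $v\equiv1\pmod s$ be a sufficiently large prime. Assign to each pair $i<j$ in $\{1,\dots,k\}$ a coset of the subgroup of index $s$ in $\mathbb F_v^*$. Then there are $a_1,\dots,a_k$ in $\mathbb F_v$ such that each $a_j-a_i$ lies in its assigned coset.*

PROPOSITION 4 [Wilson (1975)]. *Let $K$ be a nonempty set of integers greater than 1. If $t$ is sufficiently large, $\gcd\{v-1:v\in K\}$ divides $t-1$ and $\gcd\{v(v-1):v\in K\}$ divides $t(t-1)$, then a set of $t$ points has a family of subsets, with sizes in $K$, which covers each pair exactly once.*

**4. Optimality of compensated designs for total effects.** In this section we identify the designs which have the information of a neighbor-balanced design, and show that the threshold $\sigma$ is sharp.

THEOREM 5. *Every design in $\mathcal D$ has $\operatorname{tr}(C_d)\le be/m$. A design in $\mathcal D$ satisfies*

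$$C_d=\frac{b(k-m)}{m(t-1)}\,Q_t\tag{2}$$

*if and only if it is compensated. Compensated designs are universally optimal for total effects over $\mathcal D$, and when one exists no other design is. They are equireplicate, and their replication $r$ satisfies*

$$er=\mu(t-1).\tag{3}$$

PROPOSITION 6. *Let $1\le h<\sigma$. There are values of $b$ for which compensated designs exist, but $\operatorname{tr}(C_d)>be/m$ for a design $d$ whose only repetition within a block is one pair of plots at distance $h$.*

PROOF OF THEOREM 5. Put $w_h=\max(m-h,0)+\max(m-k+h,0)$. Then $w_h=w_{k-h}$ and

$$\operatorname{tr}(H_d)=\frac{be}m+\sum_{h=1}^{k-1}\Big(\frac{w_h}{m^2}-\frac1k\Big)\operatorname{tr}(A_h).\tag{4}$$

For $h\le k/2$, the coefficient of $\operatorname{tr}(A_h)$ has the sign of $\sigma-h$. This is clear if $h\le e$. If $h>e$, then $h>\sigma$ and $kw_h=k(2m-k)=m^2-e^2<m^2$. So in $\mathcal D$ we have $\operatorname{tr}(C_d)\le be/m$, with equality if and only if (C1) and (C2) hold. By (1) and the zero row sums, $C_d$ is then a multiple of $Q_t$ if and only if (C3) holds. Proposition 2 gives universal optimality. If a compensated design exists, then any universally optimal design has the same smallest eigenvalue on contrasts, and the trace bound forces (2).

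Suppose that a compensated design is not binary. Then $\operatorname{tr}(A_{\sigma+e})=\operatorname{tr}(A_\sigma)>0$ by (C2), so $\sigma+e=k-\sigma$ by (C1). This gives $k=2m$. In that case $\Lambda=A_0+2W+A_m$, so $mkC_d=m(A_0-A_m)$, where $A_m$ has zero diagonal. Thus

$$\text{a nonbinary compensated design has } k=2m \text{ and } m\mid\mu .\tag{5}$$

Whether or not the design is binary, the diagonal of $mkC_d$ is that of $eA_0$. Its other entries are $-\mu$, and (3) follows. $\square$

PROOF OF PROPOSITION 6. Let $d_0$ consist of all sequences of $k$ distinct treatments; it is compensated. Obtain $d_1$ from $d_0$ by changing one plot so as to create a repetition at distance $h$. Let $d$ consist of $d_1$ and $N$ copies of $d_0$. By (4), $\operatorname{tr}(H_d)-be/m$ is a positive constant.

Write $U_0$ and $U_1$ for the matrices $U$ of $d_0$ and $d_1$. A vector in $\ker U_0$ corresponds to vectors $\eta_j$ such that $\sum_j\eta_j(a_j)=0$ for all distinct treatments $a_0,\dots,a_{m-1}$. Since $t>m$, each $\eta_j$ is constant, so $\ker U_0\subseteq\ker U_1$. The copies of $d_0$ contribute nothing to $F=U'\bar T$. Hence $F$ does not depend on $N$, and its columns lie in the range of $U_0'U_0$. Therefore $\bar T'\mathrm{pr}_{(U)}\bar T\le N^{-1}F'(U_0'U_0)^+F$, which tends to zero. Lemma 1 gives the result for large $N$. $\square$

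REMARK. For $m=3$ we have $\sigma\le2$ if and only if $k\le9$. So the exclusion of self neighbors at distance 2 in Theorem 7 of Bailey and Druilhet (2004) can be dropped for $k\le9$, and cannot be dropped in general for any $k\ge10$.

**5. Size of optimal designs.** We first let the block length grow with $t$, then keep it fixed, and finally allow arbitrary self neighbors.

5.1. *Replication of order $\sqrt t$.*

THEOREM 7. *Every compensated design has $r\ge\min\{\sqrt t,\ (t-1)/(m-1)\}$. Conversely, for each $m\ge2$ there is an integer $c_m$ such that, for every prime $n>4m^2$, there is a binary compensated design with*

$$t=m^2n^2,\qquad k=m^2n,\qquad r=c_m(\sqrt t+1).$$

Some restriction on $t$ is unavoidable: if $t-1$ is prime, then (3) shows that it divides $r$.

The blocks of the construction are lines of an affine plane in which each point is replaced by $m^2$ treatments. The difficulty is to put the plots in order. This is done by the next two lemmas, which are proved in the Appendix.

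NOTATION 1. Put $g=m^2$ and $G=\{0,\dots,g-1\}$, and let $n>4g$ be prime. An element $(x,i)$ of $\mathbb Z_n\times G$ has *value* $x$ and *label* $i$. Given $a\in\mathbb Z_n^G$, the elements $(x,i)$ and $(x',i')$ are *aligned* if $x-a_i=x'-a_{i'}$.

LEMMA 8. *There is a random pair $(a,O)$, where $a\in\mathbb Z_n^G$ and $O$ is a circular ordering of $\mathbb Z_n\times G$, whose probabilities have a common denominator depending only on $m$, such that for $1\le h<m$:*

1. *Elements $h$ places apart in $O$ have different labels and are not aligned.*
2. *If $i\ne i'$, the probability that $(x',i')$ is $h$ places after $(x,i)$ is $(g-1)^{-1}$ times the probability that they are aligned.*

LEMMA 9. *There is a weighted set of circular orderings of $\mathbb Z_n\times G$, with total weight $1+(m-1)n$ and all weights multiples of $1/(4\,g!)$, such that for $1\le h<m$ the total weight of the orderings in which $(y',i')$ is $h$ places after $(y,i)$ is*

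$$\begin{cases}1/m,& i=i',\ y\ne y',\\ 1/m-1/(g-1),& i\ne i',\ y\ne y',\\ m/(g-1),& i\ne i',\ y=y'.\end{cases}$$

PROOF OF THEOREM 7. If the design is not binary, then $r\ge t-1$ by (3) and (5). If it is binary, then $W$ has zero diagonal and row sums $r(m-1)$. So $r\ge(t-1)/(m-1)$ unless some off-diagonal entry of $W$ is zero. In that case $m\mid\mu$ by (C3), and $er\ge m(t-1)$. A pair with $W_{ac}\ge1$ gives $mr\ge m\Lambda_{ac}\ge\mu+k>e$. Hence $r^2>t-1$, and $r\ge\sqrt t$.

For the construction, the treatments are the triples $(x,y,i)$ in $\mathbb Z_n^2\times G$. For each outcome $(a,O)$ in Lemma 8, take the following weighted blocks.

* For all $u,v\in\mathbb Z_n$, take the *oblique line* $\{(x+a_i,\ ux+v,\ i):x\in\mathbb Z_n,\ i\in G\}$ with weight 1. Order it by applying $O$ to the first and third coordinates.
* For all $x\in\mathbb Z_n$, take the *vertical line* $\{(x+a_i,\ y,\ i):y\in\mathbb Z_n,\ i\in G\}$ in all the weighted orderings of Lemma 9, applied to the second and third coordinates.

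Multiply these weights by the probability of the outcome, and compute $A_h$ and $\Lambda$ with the resulting weights.

Consider distinct treatments $(x,y,i)$ and $(x',y',i')$, and let $p$ be the probability that $(x,i)$ and $(x',i')$ are aligned. When they are not aligned, the treatments lie on one oblique line and no vertical line. When they are aligned, the treatments lie on one vertical line, and on $n$ oblique lines or none according as $y=y'$ or not. By Lemma 8, the oblique lines contribute $p/(g-1)$ to the entry of $A_h$ if $i\ne i'$, and nothing if $i=i'$. For $1\le h<m$, Lemma 9 now gives the entries in Table 1.

TABLE 1

| Pair | Entry of $A_h$ | Entry of $\Lambda$ |
|---|---|---|
| $i=i'$, $x\ne x'$ | $0$ | $1$ |
| $i=i'$, $x=x'$ | $1/m$ | $1+(m-1)n$ |
| $i\ne i'$, $y\ne y'$ | $p/m$ | $1+p(m-1)n$ |
| $i\ne i'$, $y=y'$ | $p/(m-1)$ | $1+pmn$ |

The matrices $A_1,\dots,A_{m-1}$ are equal and symmetric, so (C2) holds. In each row of the table, the entry of $m\Lambda-kW=m\Lambda-m^2n(m-1)A_1$ is $m$. Each treatment has total weight $n+1+(m-1)n=\sqrt t+1$. The weights have a common denominator $c_m$ depending only on $m$, and multiplying them by $c_m$ gives an exact design. $\square$

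5.2. *Blocks of fixed length.* Let $\rho$ be the integer with $1\le\rho\le e$ and $\rho\equiv m\pmod e$. If $k\ge2m$, then $\rho=m$.

THEOREM 10. *There is a number $t_0(m,k)$ such that, for all $t\ge t_0$ and all $b$, a compensated design exists in $\Omega_{(t,b,k)}$ if and only if:*

1. *Both $bk/t$ and $\mu=bke/\{t(t-1)\}$ are integers.*
2. *There is an integer $y$ such that $0\le y\le(\rho-1)\mu/e$ and $\rho$ divides $\mu+ey$.*

*These conditions are necessary for every $t$.*

REMARK. Suppose that $k>m+(m-1)^2$. Then $\rho=m$, and condition 2 holds for $\mu=m$ but for no smaller $\mu$. So

$$r\ge\frac{m(t-1)}{k-m},$$

and equality is attained for all large $t\equiv1\pmod{ke}$. The saving over neighbor balance is then a factor of $(k-2)/2$ in the one-sided model with $k\ge4$, and $(k-3)/3$ in the two-sided model with $k\ge8$.

Condition (C2) says that, for $1\le h\le k-1$, the matrix $A_h$ depends only on $h$ modulo $e$. For a design with this property, put

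$$X=A_\rho+\cdots+A_e,\qquad Y=A_1+\cdots+A_{\rho-1}.$$

Fix integers $\alpha_1,\alpha_2$ with $\alpha_1(e-\rho+1)+\alpha_2(\rho-1)=e$. Call a positive integer $\mu$ *feasible* if the point

$$P=(\mu/e)\,(e-\rho+1,\ \rho-1)$$

is a convex combination of nonnegative integer solutions $(x,y)$ of $\alpha_1x+\alpha_2y=\mu$.

PROPOSITION 11. *If a binary design satisfies* (C2) *and $\alpha_1X+\alpha_2Y=\mu(J-I)$, then $\mu$ is feasible, the replication is $r=\mu(t-1)/e$, and $b=rt/k$. Conversely, if $t$ exceeds a bound depending only on $m,k,\alpha_1,\alpha_2$, then such a design exists for every feasible $\mu$ for which these values of $r$ and $b$ are integers.*

The Appendix contains the proof. It adapts the method of Wilson (1975), which Lamken and Wilson (2000) and Draganova, Mutoh and Wilson (2008) developed for edge-colored graphs. The adaptation is needed because here the concurrence of a pair is not prescribed.

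PROOF OF THEOREM 10. Write $k=ce+\rho$. A residue $j\in\{1,\dots,e\}$ modulo $e$ occurs among $1,\dots,k-1$ exactly $c$ times if $j\ge\rho$, and $c+1$ times if $j<\rho$. It occurs once less among $1,\dots,m-1$. So for a binary design satisfying (C2), condition (C3) becomes

$$\rho X-(e-\rho)Y=\mu(J-I).$$

Apply Proposition 11 with $(\alpha_1,\alpha_2)=(\rho,\rho-e)$. The nonnegative solutions correspond to the integers $y\ge0$ with $\rho\mid\mu+ey$, which form either the empty set or an infinite arithmetic progression. Hence feasibility is condition 2. A nonbinary compensated design also satisfies conditions 1 and 2, with $y=0$, by (3) and (5). $\square$

5.3. *Designs with self neighbors.* For $m=2$, Bailey and Druilhet (2004, Propositions 8 and 9) showed that every design has $\operatorname{tr}(C_d)\le b(k-\sqrt{2k})$. When $k=2n^2$, their Theorem 10 attains this bound by using all relabellings of one sequence. We find exactly how many blocks are needed when $t$ is large.

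THEOREM 12. *Let $m=2$ and $k=2n^2$, where $n\ge2$ is an integer. For all sufficiently large $t$ and all $b$, a design with $C_d=b(k-2n)(t-1)^{-1}Q_t$ exists if and only if $t\mid 2nb$ and $t(t-1)\mid4n(n-1)b$. Such a design is universally optimal over the whole of $\Omega_{(t,b,k)}$.*

PROOF. A constant block contributes zero to $\operatorname{tr}(H_d)$. A block with $v\ge2$ runs, in which treatment $a$ occurs $n_a$ times, contributes

$$k-v/2-k^{-1}\sum_an_a^2\le k-v/2-k/v\le k-2n.$$

Equality holds only for $2n$ runs of length $n$ with distinct treatments. So a design which attains the bound comes from a binary design $d^\circ$ with blocks of length $2n$, by repeating each plot $n$ times. Condition (C2) for either design says that $A_1^\circ$ is symmetric.

For $d^\circ$ we have $e=2n-2$ and $\rho=2$, so $Y^\circ=A_1^\circ$ and the off-diagonal part of $\Lambda^\circ$ is $X^\circ+2Y^\circ$. Since $\Lambda=n^2\Lambda^\circ$, equation (1) shows that the off-diagonal part of $C_d$ is $-(X^\circ+Y^\circ)/2$. Apply Proposition 11 to $d^\circ$ with $\alpha_1=\alpha_2=1$. Every $\mu$ is feasible, because $(\mu,0)$ and $(0,\mu)$ are solutions, and $\mu t(t-1)=4n(n-1)b$. Proposition 2 gives optimality. $\square$

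Thus $t(t-1)/\{4n(n-1)\}$ blocks suffice for large $t\equiv1\pmod{4n(n-1)}$.

EXAMPLE. For $t=9$ and $k=8$, take the nine translates of $(00,00,10,10,11,11,01,01)$ in $\mathbb Z_3^2$. Here $A_1^\circ$ is symmetric and $X^\circ+Y^\circ=J-I$. So these nine blocks are universally optimal among all designs, whereas the construction from orthogonal arrays uses at least 72.

## APPENDIX

PROOF OF LEMMA 8. Choose, independently and uniformly, a bijection $\pi:\mathbb Z_m\to\{0,\dots,m-1\}$, a bijection $\omega:\mathbb Z_g\to G$, an integer $\theta\in G$ and a sign $\varepsilon$. Put $p_0=(m+1)/(3m)\le1/2$. Independently, let $\xi\in\{0,1\}^G$ be uniform with probability $2p_0$ and zero otherwise. For $i\ne i'$, the difference $\xi_{i'}-\xi_i$ is symmetric on $\{-1,0,1\}$ and is nonzero with probability $p_0$. Put

$$a_i=\xi_i+2\varepsilon i,\qquad f(u)=\big\lfloor\{u+m\pi(u)+\theta\}/g\big\rfloor\quad(u\in\mathbb Z).$$

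In position $u$ place the element $(f(u)-2\varepsilon\omega(u),\ \omega(u))$. Since $f(u+g)=f(u)+1$, this is a circular ordering of $\mathbb Z_n\times G$. Reverse it with probability $1/2$ to obtain $O$.

Let $1\le h<m$ and $D=h+m\{\pi(u+h)-\pi(u)\}$. Then $|D|<g$. So, given $\pi$, the increment $f(u+h)-f(u)$ equals the sign of $D$ with probability $|D|/g$, and is zero otherwise. The difference $\pi(u+h)-\pi(u)$ is symmetric, is never zero, and has mean absolute value $(m+1)/3$. Since $h<m$, it follows that $\mathbb E|D|/g=p_0$. The law of the increment does not depend on $u$, and reversal changes its sign. Hence the increment $\Delta$ of $f$ over $h$ steps of $O$ has the law of $\xi_{i'}-\xi_i$, independently of $\omega$ and $\varepsilon$.

The element $h$ places after $(x,i)$ therefore has a label $i'$ which is uniform on $G\setminus\{i\}$, and its value $x'$ satisfies $x'-x=\Delta-2\varepsilon(i'-i)$. Given $i'$, this has the law of $a_{i'}-a_i$, which proves point 2. Finally,

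$$(x'-x)-(a_{i'}-a_i)=\Delta-(\xi_{i'}-\xi_i)-4\varepsilon(i'-i).$$

The right-hand side is a nonzero integer of absolute value less than $4g<n$. This proves point 1. $\square$

PROOF OF LEMMA 9. The *type* of a pair of positions at distance $h<m$ records $h$, the unordered pair of values $\{y,y'\}$, and whether the labels agree. It is enough to obtain, for each $h$ and $\{y,y'\}$, the weighted counts

$$\begin{cases}2m,& y\ne y',\ \text{equal labels},\\ 2\{(m-1)g-m\},& y\ne y',\ \text{different labels},\\ mg,& y=y',\end{cases}\tag{6}$$

with weights in $\frac12\mathbb Z$. Indeed, averaging over reversal and over all permutations of the labels spreads these counts evenly over $2g$, $2g(g-1)$ and $g(g-1)$ ordered pairs of elements, respectively, and this gives the stated values.

*Step 1.* For $1\le w<m$ and $z\in\mathbb Z_n$ we define an ordering $O_{w,z}$. It interleaves zigzags like those in Walecki's decomposition of the complete graph. For $0\le l<m$, call the elements $lm$ and $lm+w$ of $G$ *matched*. Put $\kappa_j=j+1$ for $j\in G$, except that $\kappa_{lm+w}=-\kappa_{lm}$. These slopes are nonzero and distinct modulo $n$. Let $(\gamma_j)_{j\in G}$ begin with four runs of length $m-1$, equal to $0,1,0,1$ in turn, and continue with zeros; this is possible because $4(m-1)\le g$. For $s\in\mathbb Z_n$, position $gs+j$ belongs to *strand* $j$ and has value

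$$z+\gamma_j+\kappa_js .$$

An unmatched strand $j$ has label $j$ throughout. Matched strands $j<j'$ have a common value $y_0$ at exactly one time $s_0$, where we give them labels $j$ and $j'$. At time $s_0+\delta$ their values are $y_0\pm\kappa_j\delta$. Give both positions label $j$ if $1\le\delta\le(n-1)/2$, and both label $j'$ if $1\le-\delta\le(n-1)/2$. Each element of $\mathbb Z_n\times G$ now occurs once, and the labels do not depend on $z$.

Fix $w$, $j$ and $h<m$. Positions $gs+j$ and $gs+j+h$ lie in strands of different slopes, so their values run once through $\mathbb Z_n^2$ as $(s,z)$ varies. Their labels agree exactly when the strands are matched and the values differ. Since $g-w\ge m$, the strands are matched exactly when $h=w$ and $m\mid j$. Give each $O_{w,z}$ weight 1. We obtain the first two counts in (6), but the third is $(m-1)g$. It remains to add total weight 1 and to increase the third count by $g$, leaving the others unchanged.

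*Step 2.* The ordering $O_{1,z}$ begins with segments $S_1,S_2,S_3,S_4$ of length $m-1$, with values $z,z+1,z,z+1$. Let $O^*_z$ be obtained by reversing the segment $S_2S_3$. Among pairs at distance $h<m$, this removes those which cross the junctions $S_1|S_2$ and $S_3|S_4$. It creates $h$ pairs with values $\{z,z\}$ and $h$ pairs with values $\{z+1,z+1\}$, and changes no other count.

We restore the removed pairs by two further orderings, $R_1$ and $R_3$. Each lists the values $0,1,\dots,n-1$ in runs of length $g$. In $R_1$, at each change from $z$ to $z+1$, the pattern of equal labels between the $m-1$ positions on either side is to be that of $S_1|S_2$. To arrange this, suppose that $S_1$ and $S_2$ share $q$ labels. At every change keep the $2(m-1-q)$ unshared labels. Replace the shared labels by one of three fixed disjoint $q$-sets of other labels, using different sets at consecutive changes. This is possible because a cycle is 3-colorable and $2(m-1-q)+3q\le3(m-1)\le g$. The labels so prescribed in any run are distinct, and can be completed to a permutation of $G$. Construct $R_3$ from $S_3|S_4$ in the same way.

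Each of $R_1$ and $R_3$ has $g-h$ pairs at distance $h$ with values $\{y,y\}$, for each $y$. So replacing all the $O_{1,z}$ by all the $O^*_z$, together with $R_1$ and $R_3$, adds $2h+2(g-h)=2g$ to the third count and nothing to the others. Give weight $1/2$ to every $O_{1,z}$, to every $O^*_z$, and to $R_1$ and $R_3$. Then (6) holds and the total weight is $(m-1)n+1$. $\square$

PROOF OF PROPOSITION 11. Row $a$ of every $A_h$ sums to the replication $r_a$, so $er_a=\mu(t-1)$. The mean of $(X_{ac},Y_{ac})$ over pairs $a\ne c$ is then $P$. This proves necessity.

For sufficiency we first fix a feasible $\mu$. A *solution* means a nonnegative integer solution of $\alpha_1x+\alpha_2y=\mu$. Write $P=p+\theta\delta$, where $\delta$ is a primitive integer vector along this line, $0\le\theta<1$, $p$ is a solution, and $p+\delta$ is a solution if $\theta>0$. If $N$ is a positive integer and $NP$ is integral, then $N\theta$ is an integer, so $NP$ is a sum of $N$ solutions. This applies whenever $e\mid N$.

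Identify a nonnegative integer vector $(z_1,\dots,z_e)$ with the multiset which contains $h\in\{1,\dots,k-1\}$ exactly $z_j$ times, where $j\equiv h\pmod e$. Its *sums* are $(\sum_{j\ge\rho}z_j,\ \sum_{j<\rho}z_j)$. Call it a *packet* if its sums form a solution. If its sums are a sum of $N$ solutions, then it splits into $N$ packets. We need a binary design in which, for all $a\ne c$, the numbers of steps from $a$ forward to $c$, in the blocks containing both, form a packet. Since $k\equiv\rho\pmod e$, the map $h\mapsto k-h$ preserves packets, so it suffices to check one order of each pair. Let $K$ be the set of $t\ge k$ for which such a design exists.

*Step 1: $K$ is not empty.* Take a large prime $v\equiv1+2ke\pmod{4ke}$, and let $\Gamma$ be the subgroup of index $2ke$ in $\mathbb F_v^*$. It has odd order, so its cosets can be listed as $\pm\Gamma_1,\dots,\pm\Gamma_{ke}$. Take $2\mu$ empty blocks. Direct each pair of plots $i<j$ from $i$ to $j$ in $\mu$ of these blocks, and from $j$ to $i$ in the others. Each number of forward steps then occurs $k\mu$ times. This multiset has sums $keP$, so the directed pairs split into $ke$ packets.

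By Proposition 3 we can fill the blocks so that the difference along each directed pair in packet $l$ lies in $\Gamma_l$. Apply all maps $x\mapsto\gamma x+\zeta$ with $\gamma\in\Gamma$ and $\zeta\in\mathbb F_v$. A pair $(a,c)$ with $c-a\in\Gamma_l$ receives exactly packet $l$. Hence $v\in K$.

*Step 2: periodicity.* Put $M=ke\gcd\{v(v-1):v\in K\}$. Placing a design on each subset in Proposition 4 shows that $K$ contains every large $t$ which is congruent modulo $M$ to 1 or to an element of $K$. The integrality of $r$ and $b$ depends only on $t$ modulo $M$. So let $u\ge k+2$ be such that $r=\mu(u-1)/e$ is an integer and $k\mid ur$. It suffices to find an element of $K$ congruent to $u$ modulo $M$.

*Step 3: target matrices.* In this step all matrices are integral, of order $u$, with zero diagonal. If $ur$ is odd, then $k$ is odd, and $e$ is even because $eur=\mu u(u-1)$; hence $\rho$ is odd. So in all cases both

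$$(u-1)P=r(e-\rho+1,\ \rho-1)\quad\text{and}\quad\tfrac12u(u-1)P$$

are integral. Thus $s=\theta(u-1)$ is an integer and $us$ is even. Let $E$ be the adjacency matrix of a simple $s$-regular graph on $u$ points. Define symmetric matrices $X$ and $Y$ by $(X_{ac},Y_{ac})=p+E_{ac}\delta$ for $a\ne c$. Each of these pairs is a solution, and the row sums of $X$ and $Y$ are $r(e-\rho+1)$ and $r(\rho-1)$.

We claim that $X=Z_\rho+\cdots+Z_e$ and $Y=Z_1+\cdots+Z_{\rho-1}$, where each $Z_j$ has row sums $r$ and $Z_j'=Z_{\rho-j}$, with subscripts modulo $e$. Negative entries are allowed. If $\rho=1$, then $Y=0$ and only $X$ needs attention. The involution $j\mapsto\rho-j$ preserves each range of subscripts. If it has a fixed point, then $ur$ is even by the parity statement above, so symmetric matrices with row sums $r$ exist. In each range, choose arbitrary matrices with the required row sums and transposes for all orbits but one. The remainder $R$ is symmetric. If the last orbit is a fixed point, use $R$. Otherwise $R$ has row sums $2r$, and $R=2R_0+R_1$, where $R_1$ is the adjacency matrix of a graph with even degrees. Use $R_0$ plus an Eulerian orientation of this graph, and its transpose. This proves the claim. For $1\le h\le k-1$, put $A_h^*=Z_h$.

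*Step 4: a signed design.* We show that $(A_h^*)$ is an integer combination of the families $(A_h)$ of single binary blocks on $u$ treatments. Consider the group of integer families $(A_1,\dots,A_{k-1})$ with zero diagonals and $A_{k-h}=A_h'$. It has one basis element for each pair $\{(h,a,c),(k-h,c,a)\}$. It suffices to show that every homomorphism $\chi$ from this group to $\mathbb R/\mathbb Z$ which vanishes on blocks also vanishes on $(A_h^*)$.

Let $\chi_h(a,c)=\chi_{k-h}(c,a)$ be the values of $\chi$ on the basis. Compare four blocks which agree outside two plots $h$ steps apart; they exist because $u\ge k+2$. This shows that $\chi_h(a,c)-\chi_h(a',c)$ does not depend on $c\notin\{a,a'\}$. These differences are additive along any three treatments $a,a',a''$, as is seen by taking a fourth treatment for $c$. Hence $\chi_h(a,c)=f_h(a)+\tilde f_h(c)$ for some functions $f_h$ and $\tilde f_h$.

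We may take $\tilde f_h=f_{k-h}$. For $h\ne k/2$, use the decomposition for the smaller of $h$ and $k-h$ to define the other. For $h=k/2$, the difference $\tilde f_h-f_h$ is constant and can be shared equally. The value of $\chi$ on a block is now the sum, over its treatments, of $f=\sum_hf_h$. So $f$ is a constant with $kf=0$. Since every $A_h^*$ has row sums $r$, the value of $\chi$ on $(A_h^*)$ is $urf=0$.

*Step 5: a design with $q$ packets on each pair.* Put $\nu=k(u-2)!/(u-k)!$, and take a prime $q\equiv1\pmod{Me\nu}$. To the signed design add $(q-1)\mu/(e\nu)$ copies of every sequence of $k$ distinct treatments. For large $q$, all multiplicities become nonnegative. Each off-diagonal entry of each $A_h^*$ increases by $(q-1)\mu/e$, so the multiset for a pair $a<c$ has sums $(X_{ac},Y_{ac})+(q-1)P$. It therefore splits into $q$ packets. Index these by $\mathbb F_q$. Each block $B$ which contains $a$ and $c$ thereby receives an index $\ell_{ac}(B)\in\mathbb F_q$.

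*Step 6: separating the packets.* We use Wilson's block-spreading construction. Let $\mathbb F$ be a finite extension of $\mathbb F_q$, with trace map $\mathrm{Tr}$, so large that $|\mathbb F|\in K$ and $|\mathbb F|>uq^u$. Choose distinct $\omega_1,\dots,\omega_u\in\mathbb F$ in turn so that, for each $c$, the elements $1/(\omega_c-\omega_a)$ with $a<c$ are linearly independent over $\mathbb F_q$. This is possible because each of the fewer than $q^{u-1}$ nontrivial relations excludes fewer than $u$ values of $\omega_c$. The $\mathbb F_q$-linear forms

$$L_{ac}(x)=\mathrm{Tr}\{(x_c-x_a)/(\omega_c-\omega_a)\},\qquad a<c,$$

on $\mathbb F^u$ are independent. Indeed, a nontrivial combination depends on $x_c$ for the largest $c$ involved. So for each block $B$ there is an $x\in\mathbb F^u$ with $L_{ac}(x)=\ell_{ac}(B)$ for all $a<c$ in $B$. Replace $B$ by its images under the maps

$$a\mapsto(a,\ x_a+\omega_a\eta+\zeta),\qquad \eta,\zeta\in\mathbb F,\quad\mathrm{Tr}(\eta)=0 .$$

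The treatments $(a,\xi)$ and $(c,\xi')$ occur together in exactly one of these images if $\mathrm{Tr}\{(\xi'-\xi)/(\omega_c-\omega_a)\}=\ell_{ac}(B)$, and in none otherwise. Thus they receive exactly one packet. Placing a design on each set $\{a\}\times\mathbb F$ deals with the remaining pairs. Hence $u|\mathbb F|\in K$, and $u|\mathbb F|\equiv u\pmod M$. This proves sufficiency for fixed $\mu$.

*Step 7: uniformity in $\mu$.* For a given $t$, the integrality of $r$ and $b$ says that $\mu$ is a multiple of a certain divisor of $ke$. For each such divisor, its feasible multiples form an additive semigroup of positive integers, which is finitely generated. Take $t$ large enough for the generators of all these semigroups. Since juxtaposing designs adds their values of $\mu$, the result follows for every feasible $\mu$. $\square$

## REFERENCES

AI, M., GE, G. and CHAN, L.-Y. (2007). Circular neighbor-balanced designs universally optimal for total effects. *Sci. China Ser. A* **50** 821–828.

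AI, M., YU, Y. and HE, S. (2009). Optimality of circular neighbor-balanced designs for total effects with autoregressive correlated observations. *J. Statist. Plann. Inference* **139** 2293–2304.

BAILEY, R. A., CAMERON, P. J., FILIPIAK, K., KUNERT, J. and MARKIEWICZ, A. (2017). On optimality and construction of circular repeated-measurements designs. *Statist. Sinica* **27** 1–22.

BAILEY, R. A. and DRUILHET, P. (2004). Optimality of neighbor-balanced designs for total effects. *Ann. Statist.* **32** 1650–1661.

DRAGANOVA, A., MUTOH, Y. and WILSON, R. M. (2008). More on decompositions of edge-colored complete graphs. *Discrete Math.* **308** 2926–2943.

DRUILHET, P. and TINSSON, W. (2012). Efficient circular neighbour designs for spatial interference model. *J. Statist. Plann. Inference* **142** 1161–1169.

FILIPIAK, K. and MARKIEWICZ, A. (2012). On universal optimality of circular weakly neighbor balanced designs under an interference model. *Comm. Statist. Theory Methods* **41** 2356–2366.

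KIEFER, J. (1975). Construction and optimality of generalized Youden designs. In *A Survey of Statistical Design and Linear Models* (J. N. Srivastava, ed.) 333–353. North-Holland, Amsterdam.

KONG, X., YUAN, M. and ZHENG, W. (2021). Approximate and exact designs for total effects. *Ann. Statist.* **49** 1594–1625.

KONG, X., ZHANG, X. and ZHENG, W. (2022). Circular designs for total effects under interference models. arXiv:2206.00521.

KUSHNER, H. B. (1997). Optimal repeated measurements designs: The linear optimality equations. *Ann. Statist.* **25** 2328–2344.

LAMKEN, E. R. and WILSON, R. M. (2000). Decompositions of edge-colored complete graphs. *J. Combin. Theory Ser. A* **89** 149–200.

WILSON, R. M. (1972). Cyclotomy and difference families in elementary abelian groups. *J. Number Theory* **4** 17–47.

WILSON, R. M. (1975). An existence theory for pairwise balanced designs. III. Proof of the existence conjectures. *J. Combin. Theory Ser. A* **18** 71–79.
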